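\documentclass[letterpaper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\ds}{\delta}
\newcommand{\db}{\bar{\delta}}
\newcommand{\hh}{\hat{h}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ball}{\mathbb{B}}

\title{Three critical quantiles for length-based\\ hierarchical clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A length-based objective scores a hierarchy by summing, over its merges, a statistic of the dissimilarities between the two sides. Taking the $q$-quantile interpolates between single and complete linkage. We ask where along this family the behavior of single linkage disappears, and find three sharp transitions on metric inputs. For $1/4\le q<1$ the optimal length is within a constant factor of the optimum of the average linkage objective, while for $q<1/4$ it can be smaller by a factor $\Theta(\log n)$. Chaining, measured by the worst ratio of diameter to height, is polynomial in $n$ for $q<1/3$, of order $\log^2 n$ for $1/3\le q<1/2$, and of order $\log n$ for $1/2\le q<1$.
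\end{abstract}

\section{Introduction}

\paragraph{Background}
Roch~\cite{Roch} introduced a class of global objectives for hierarchical clustering, called length-based. Each merge is assigned a height, which may be any estimate lying between the smallest and the largest dissimilarity across the merge, and the heights are summed. He proved that all such objectives are consistent on ultrametrics: a hierarchy associated to an ultrametric input is a global minimizer.

Ultrametrics therefore cannot tell the members of the class apart. General metrics can. The minimum, which leads to single linkage, produces long chains at a small height, and the maximum does not. Here we study what happens between these extremes by letting the height be a quantile. One might expect that any fixed quantile strictly between $0$ and $1$ behaves like the median, with different constants. We show instead that there are transitions at $1/4$, $1/3$ and $1/2$, and we determine the behavior at the critical values themselves.

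\paragraph{Definitions and main results}
The input is a metric $\ds$ on a finite set $L$ of at least two points. A \emph{hierarchy} $T$ is a rooted binary tree with leaf set $L$, and a \emph{cluster} is the set of leaves below one of its vertices. We call an internal vertex a \emph{merge} and write it as $s=(A,B)$, where the \emph{sides} $A,B$ are the clusters of its two children. The set of merges is $S_T$. We write $\db(A,B)$ for the average of $\ds$ over $A\times B$, and $\db(A,y)$ for $\db(A,\{y\})$.

\begin{definition}[Quantile objectives]
For $q\in[0,1]$, let $\hh_q(A,B)$ be the least $t$ such that $\ds(a,b)\le t$ for at least one pair $(a,b)\in A\times B$ and for at least a fraction $q$ of these pairs. Set
\[
\Gamma_q(T;\ds)=\sum_{(A,B)\in S_T}\hh_q(A,B),
\qquad
\Gamma_\av(T;\ds)=\sum_{(A,B)\in S_T}\db(A,B),
\]
and let $\OPT_q(\ds)$ and $\OPT_\av(\ds)$ be their minima over $T$.
\end{definition}

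\noindent These objectives are length-based. The greedy method for $\Gamma_q$, which we call \emph{$q$-linkage}, repeatedly merges two clusters minimizing $\hh_q$. It is single, median and complete linkage for $q=0$, $1/2$ and $1$ respectively. The greedy method for $\Gamma_\av$ is average linkage.

Markov's inequality gives $(1-q)\hh_q\le\db$. For $q<1$ there is no reverse inequality for an individual merge, since the quantile ignores the largest distances. Our first result says exactly when there is one for the optima.

\begin{theorem}[Total length]\label{thm:length}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for every metric $\ds$ and every $q\in[1/4,1)$,
\[
(1-q)\,\OPT_q(\ds)\le \OPT_\av(\ds)\le C\,\OPT_q(\ds).
\]
\item[(b)] For fixed $q\in[0,1/4)$, the supremum of $\OPT_\av(\ds)/\OPT_q(\ds)$ over metrics on at most $n$ points is $\Theta(\log n)$. The lower bound holds on the real line.
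\end{enumerate}
\end{theorem}

Our second result concerns the shape of the clusters.

\begin{definition}[Chaining ratio]
The \emph{chaining ratio} $D_q(n)$ is the supremum of
\[
\frac{\max\ds}{\max_{(A,B)\in S_T}\hh_q(A,B)}
\]
over all metrics $\ds$ on at most $n$ points and all hierarchies $T$ on these points.
\end{definition}

\noindent Thus a cluster of $n$ points assembled at heights at most $t$ has diameter at most $D_q(n)\,t$. Clearly $D_0(n)=n-1$ and $D_1(n)=1$.

\begin{theorem}[Chaining]\label{thm:chain}
For fixed $q$ and $n\to\infty$,
\[
D_q(n)=
\begin{cases}
n^{\Theta(1)} & \text{if } 0\le q<1/3,\\
\Theta(\log^2 n) & \text{if } 1/3\le q<1/2,\\
\Theta(\log n) & \text{if } 1/2\le q<1.
\end{cases}
\]
The value of $D_q(n)$ is unchanged if $T$ is required to be both a minimizer of $\Gamma_q(\,\cdot\,;\ds)$ and the output of $q$-linkage.
\end{theorem}

\noindent The constant $C$ given by our proof is large, and we do not determine the exponent in the polynomial regime.

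\paragraph{Organization}
Section~\ref{sec:motivation} explains the critical values and discusses earlier work. Sections~\ref{sec:length} and~\ref{sec:chain} contain the proofs of the two theorems.

\section{Motivation}\label{sec:motivation}

Following Degens~\cite{Degens}, Roch obtains height estimators by maximum likelihood from an ultrametric with independent additive noise. Gaussian noise gives the mean, Laplace noise the median, and one-sided noise with a non-increasing density the minimum. An asymmetric Laplace distribution gives a quantile, so $q$ can be read as the assumed skewness of the noise. The theorems describe how much this assumption matters when the input is only known to be a metric.

\paragraph{The critical values}
Here is an informal account. Imagine clusters whose mass sits almost entirely on three distant, equally spaced sites, and view them as probability vectors. Two clusters can merge at a negligible height when their inner product is at least $q$.

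If $q<1/2$, a ``dumbbell'' $(\frac12,\frac12,0)$ can absorb new points at both ends. Its ends can then drift apart, and the resulting long dumbbells can serve as the links of a chain. Each of these two steps contributes a factor $\log n$.

If $q<1/3$, dumbbells can be doubled. The vectors $(\frac23,\frac13,0)$ and $(0,\frac13,\frac23)$ have inner product $1/3$ with every symmetric probability vector. Adding them in turn drives a cluster towards $(\frac13,\frac13,\frac13)$, and its two outer sites can then be fed until the middle one is negligible. This gives polynomial chaining, but each long dumbbell consumes many short ones.

If $q<1/4$, two short dumbbells suffice, because $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$ can merge directly. Length paid for at the bottom of the hierarchy is then reused at every scale. The main work below is to show that no other construction, in any metric space, succeeds at or beyond these values.

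\paragraph{Comparing objectives}
Up to a factor $2$, $\Gamma_\av$ is the normalized equidistant minimum evolution score of a binary tree. Moulton, Spillner and Wu~\cite{MSW} proved that minimizing it is NP-hard and gave an $O(\log^2n)$-approximation on metrics. All length-based optima lie within a factor $O(\log n)$ of the length of a minimum spanning tree, by an argument that goes back to Wu, Chao and Tang~\cite{WCT}. This is the best earlier comparison of $\OPT_q$ with $\OPT_\av$ known to us.

Theorem~\ref{thm:length} shows that this comparison is tight below $1/4$, and replaces it by a constant from $1/4$ on. Part (a) extends at once to every estimator satisfying $c\,\hh_{1/4}\le\hh\le c'\,\db$ with $c,c'>0$, such as the usual median and the power means with exponent in $(0,1]$. A minimizer of $\Gamma_\av$ is within a factor $Cc'/c$ of optimal for all these objectives simultaneously.

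\paragraph{Linkage methods}
The $q$-linkage methods are classical, under the name proportional link linkage. Day and Edelsbrunner~\cite{DE} studied their space distortion in an ordinal sense and gave an efficient implementation. The closest quantitative result is for average linkage. Laber and Batista~\cite{LB} showed that the diameter of its clusters is $O(\log n)$ times the height of the next merge, and that piles of rapidly growing size on a line nearly attain this bound. Our lower bound for $q\ge1/2$ uses piles in the same way. Their upper bound rests on the triangle inequality for $\db$, which fails for quantiles. We are not aware of earlier work locating a transition in $q$.

\section{Proof of Theorem~\ref{thm:length}}\label{sec:length}

\begin{proof}[Proof of Theorem~\ref{thm:length}(a)]
The first inequality is Markov's. Since $\hh_q$ is non-decreasing in $q$, it suffices to prove the second for $q=1/4$. Fix a hierarchy $T$, write $h_s=\hh_{1/4}(A,B)$ for $s=(A,B)$, and let $\Gamma=\sum_s h_s$. We construct another hierarchy whose $\Gamma_\av$-cost is $O(\Gamma)$. All implied constants in this proof are absolute.

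Let $\Ball(u,R)\subseteq L$ be the closed ball with center $u\in L$ and radius $R\ge0$, and let $\mu_X(U)=|U\cap X|/|X|$. A ball $U$ is \emph{heavy} for $X$ if $\mu_X(U)\ge1/4$. We first show that, at a total cost of $O(\Gamma)$, the two sides of each merge can be regarded as touching in only one place. The proof telescopes defects in the triangle inequality, in the spirit of Jones's traveling salesman theorem~\cite{Jones}.

\begin{claim}[Contact balls]\label{cl:contact}
There are balls $Z_s=\Ball(z_s,r_s)$, $s\in S_T$, with $\sum_s r_s\le5\Gamma$, such that for every $s=(A,B)$:
\begin{enumerate}
\item[(i)] any $a\in A$ and $b\in B$ both lie within distance $r_s+2\ds(a,b)$ of $z_s$;
\item[(ii)] $\mu_A(Z_s)\,\mu_B(Z_s)\ge1/4$, with strict inequality unless $Z_s$ contains $A$ or $B$.
\end{enumerate}
In particular $Z_s$ is heavy for $A$, for $B$ and for $A\cup B$.
\end{claim}

\begin{proof}
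Let $W(X)$ be the largest perimeter of a triangle with vertices in $X$, repetitions allowed. For $a,a'\in A$ and $b,b'\in B$ we have
\begin{equation}\label{eq:perimeter}
W(A\cup B)\le W(A)+W(B)+\ds(a,b)+\ds(a',b')-\min\{\ds(a,a'),\ds(b,b')\}.
\end{equation}
Indeed, a triangle inside $A$ obeys the bound because $W(B)\ge\ds(b,b')$. A triangle with two vertices in $A$ and a vertex $y\in B$ has perimeter at most $W(A)+2\ds(a,b)+2\ds(b,y)$. Average this with the same bound for $(a',b')$, and use $\ds(b,y)+\ds(b',y)\le W(B)-\ds(b,b')$. The remaining triangles are handled symmetrically.

Let $(a_s,b_s)$ be a closest pair in $A\times B$, and put
\[
m_s=\ds(a_s,b_s)\le h_s,\qquad z_s=a_s,\qquad g_s=W(A)+W(B)+2m_s-W(A\cup B).
\]
Then $g_s\ge0$ by~\eqref{eq:perimeter}, and $\sum_s g_s\le2\Gamma$ by telescoping. For any $(a,b)\in A\times B$, inequality~\eqref{eq:perimeter} also gives
\[
\min\{\ds(a,a_s),\ds(b,b_s)\}\le g_s+\ds(a,b)-m_s.
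\]
So one of $a,b$ is within $g_s+\ds(a,b)$ of $z_s$, and both are within $g_s+2\ds(a,b)$. By the definition of $h_s$, the ball $Z'=\Ball(z_s,g_s+2h_s)$ therefore satisfies $\mu_A(Z')\mu_B(Z')\ge1/4$.

To obtain strictness we enlarge this ball. The edges $a_tb_t$, over the merges $t$ used to build a cluster $X$, form a spanning tree of $X$. Let $M(X)$ be the length of its longest edge, with $M=0$ on singletons, and let $\ell_s=\min\{M(A),M(B)\}$. Since $M(A\cup B)\le M(A)+M(B)+m_s-\ell_s$, we have $\sum_s\ell_s\le\Gamma$. Set $r_s=g_s+2h_s+\ell_s$. Suppose, say, that $\ell_s=M(A)$. Unless $A\subseteq Z'$, some edge of the spanning tree of $A$ leaves $Z'$, and then $\mu_A(Z_s)>\mu_A(Z')$. This proves (ii).
\end{proof}

Call a ball $\Ball(u,R)$ \emph{remote} from $s$ if $\ds(u,z_s)>r_s+5R$. The next claim is where the value $1/4$ is needed.

\begin{claim}[Trunk and branch]\label{cl:trunk}
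One side of each merge $s=(A,B)$ can be named the \emph{trunk} and the other the \emph{branch}, so that the trunk has at least $|A\cup B|/4$ points, and every ball that is remote from $s$ and heavy for $A\cup B$ misses the branch.
\end{claim}

\begin{proof}
A remote ball $\Ball(u,R)$ is disjoint from $Z_s$. It meets at most one side: if it contained $a\in A$ and $b\in B$, Claim~\ref{cl:contact}(i) would give $\ds(u,z_s)\le R+r_s+4R$.

Let $\lambda=|A|/|A\cup B|$. If a remote ball that is heavy for $A\cup B$ meets $A$, then $\lambda\ge1/4$, $A\not\subseteq Z_s$, and
\[
\mu_A(Z_s)\le1-\frac1{4\lambda}\le\lambda.
\]
If another such ball met $B$, we would also have $B\not\subseteq Z_s$ and $\mu_B(Z_s)\le1-\lambda$. As $\lambda(1-\lambda)\le1/4$, this contradicts Claim~\ref{cl:contact}(ii). So all such balls meet the same side, which we take as the trunk. If there are none, we take a side of largest size.
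\end{proof}

Start at a leaf $x$ and move up for as long as the current cluster is a trunk. This gives the \emph{spine} of $x$,
\[
C_0=B_0=\{x\},\qquad C_i=C_{i-1}\cup B_i\quad(1\le i\le m),
\]
where $B_1,\dots,B_m$ are branches, $|C_i|\le4|C_{i-1}|$, and $C_m$ is either a branch or $L$. For $1\le i\le m$, let $Z_i=\Ball(z_i,r_i)$ be the contact ball of the merge forming $C_i$. Put $z_0=x$, $r_0=0$ and $Z_0=\{x\}$. If $C_m$ is a branch, give the index $m+1$ to the merge of which it is a side. Every merge of $T$ has an index in $\{1,\dots,m\}$ on exactly one spine, and the index $m+1$ on exactly one spine.

\begin{claim}[Looking back]\label{cl:back}
For every index $i\ge1$ of a spine there is $j<i$ with
\[
\ds(z_i,z_j)\le r_j+5r_i
\qquad\text{and}\qquad
|C_j|\ge|C_{i-1}|/4.
\]
\end{claim}

\begin{proof}
The ball $Z_i$ is heavy for $C_{i-1}$. Consider $j=i-1,i-2,\dots$ in turn. As long as $j\ge1$ and $Z_i$ is remote from merge $j$, Claim~\ref{cl:trunk} gives $Z_i\cap C_{j-1}=Z_i\cap C_j$, so $Z_i$ is heavy for $C_{j-1}$ too. Stop when $Z_i$ is not remote from merge $j$, or when $j=0$, in which case $x\in Z_i$. Either way the distance bound holds, and $|C_j|\ge|Z_i\cap C_j|=|Z_i\cap C_{i-1}|\ge|C_{i-1}|/4$.
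\end{proof}

For a merge $s$ with branch $B$, let $\rho_s=\db(B,z_s)$.

\begin{claim}[Branches are close to their contacts]\label{cl:rho}
We have $\sum_s\rho_s\le96\sum_s r_s$.
\end{claim}

\begin{proof}
Take a spine ending in a branch, and let $\sigma=r_1+\dots+r_{m+1}$. Iterating Claim~\ref{cl:back} gives $\ds(z_i,x)\le6\sigma$ for all $i$. Hence
\[
\rho_{m+1}=\db(C_m,z_{m+1})\le12\sigma+\sum_{i=1}^m\frac{|B_i|}{|C_m|}\,\rho_i\le12\sigma+\frac34\sum_{i=1}^m\rho_i.
\]
Summing over these spines yields $\sum_s\rho_s\le24\sum_s r_s+\frac34\sum_s\rho_s$.
\end{proof}

The trunks may still be spread over distant places, so the merges of $T$ can be expensive for $\Gamma_\av$. We keep the branches as clusters but join them in a different order.

\begin{claim}[Rebuilding a spine]\label{cl:rebuild}
The sets $B_0,\dots,B_m$ of a spine can be joined into $C_m$ by binary merges whose values of $\db$ sum to $O\big(\sum_{i=1}^m(\rho_i+r_i)\big)$.
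\end{claim}

\begin{proof}
Let \emph{phase} $k$ consist of the indices $i\le m$ with $2^k\le|C_i|<2^{k+1}$. For $k\ge1$ let $e_k$ be the sum of $\rho_i+2r_i$ over phase $k$, and set $e_k=0$ for $k\le0$. Write $E_k=e_{k-7}+\dots+e_k$. We must achieve a cost of $O(\sum_k e_k)$.

\begin{enumerate}
\item \textbf{Packets.} For $k\ge1$, scan the balls $Z_i$ of phase $k$ by increasing radius, and select each one that is disjoint from those already selected. Each ball contains at least $2^{k-2}$ points of the largest cluster of the phase, so at most $8$ are selected. Assign each $B_i$ of the phase to a selected ball that meets $Z_i$ and has radius at most $r_i$. The center $y$ of that ball satisfies $\db(B_i,y)\le\rho_i+2r_i$.

Join the sets assigned to the same ball one at a time, in increasing order of $\db(B_i,y)$. By the triangle inequality through $y$, adding $B_i$ costs at most $2\db(B_i,y)$. At a cost of at most $2e_k$ we thus obtain at most $8$ \emph{packets} $P$, each with an \emph{anchor} $y$ such that $\db(P,y)\le e_k$. Phase $0$ has the single packet $\{x\}$, anchored at $x$.

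\item \textbf{Groups.} We process the phases in order, keeping the points seen so far partitioned into anchored \emph{groups}. In phase $k$ the new packets first become groups. Then, while some group has fewer than $2^{k-12}$ points, we \emph{dissolve} it: we merge it into the other group whose anchor is nearest to its own, and the union keeps the anchor of that other group. In the last phase we go on dissolving groups until one is left.

At least $2^{k-1}$ points have been seen in phase $k$, even if the phase is empty, because $|C_{i+1}|\le4|C_i|$. So a group that must be dissolved is never the only one. At the end of a phase there are at most $2^{13}$ groups, and there are never more than $G=2^{13}+8$.

\item \textbf{New anchors are close to old ones.} We show that, for $i$ in phase $k\ge1$, the point $z_i$ is within $O(E_k)$ of an anchor present at the start of that phase. Apply Claim~\ref{cl:back} repeatedly until an index $j$ of an earlier phase is first reached. Then $|C_j|\ge2^{k-4}$ and $\ds(z_i,z_j)\le3E_k$.

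The ball $Z_j$ contains at least $2^{k-6}$ points of $C_j$, and the packets of phases up to $k-8$ hold fewer than $2^{k-7}$ points in all. Hence one of the at most $56$ packets of phases $k-7,\dots,k-1$, say $P$ with anchor $y$, has at least $2^{k-13}$ points in $Z_j$. Since $|P|<2^k$,
\[
\ds(y,z_j)\le r_j+2^{13}\,\db(P,y)=O(E_k).
\]
Moreover $|P|\ge2^{k-13}$, so the group started by $P$ is not dissolved before phase $k$.

\item \textbf{Distance moved.} Let $d_k$ be the sum, over the dissolutions of phase $k$, of the distance between the two anchors involved. For the multiset $Y$ of current anchors, define
\[
\Phi(Y)=\max\ \sum_{t<|Y|}\ \min_{t'>t}\ds(y_t,y_{t'}),
\]
where the maximum is over all orderings $y_1,y_2,\dots$ of $Y$. Removing an anchor lowers $\Phi$ by at least its distance to the nearest other anchor, as one sees by placing it first. Duplicating an anchor does not change $\Phi$, since the earlier copy contributes zero and affects no other term. Moving one anchor by $\epsilon$ changes each term by at most $\epsilon$. So inserting $y$ raises $\Phi$ by at most $G\min_{y'\in Y}\ds(y,y')$. As $\Phi$ is non-negative and starts at $0$, Step 3 gives $\sum_k d_k=O(\sum_k E_k)=O(\sum_k e_k)$.

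\item \textbf{Cost of the dissolutions.} Let $\Psi_k$ be the sum of the distances from the points seen to the anchors of their groups, at the end of phase $k$. Then $\Psi_0=0$ and $\Psi_k\le\Psi_{k-1}+2^{k+1}(e_k+d_k)$, so
\[
\sum_k2^{-k}\Psi_k\le4\sum_k(e_k+d_k).
\]
During phase $k$, a group $X$ with anchor $y$ is a union of new packets and of old groups of size at least $2^{k-13}$, all of whose anchors are within $d_k$ of $y$. Therefore
\[
\db(X,y)\le2^{13-k}\Psi_{k-1}+e_k+d_k.
\]
A dissolution costs at most twice this bound plus $d_k$, and a phase has at most $G$ dissolutions. By Step 4, their total cost is $O(\sum_k e_k)$.\qedhere
\end{enumerate}
\end{proof}

Every branch, and $L$ itself, is the last cluster of exactly one spine. Rebuilding all spines therefore produces a hierarchy on $L$. By Claims~\ref{cl:contact}, \ref{cl:rho} and~\ref{cl:rebuild}, its $\Gamma_\av$-cost is $O(\sum_s(\rho_s+r_s))=O(\Gamma)$.
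\end{proof}

All of our lower bounds use the following objects.

\begin{definition}[Configuration]
A \emph{configuration} is a finite set of points placed at integer \emph{sites}, several per site being allowed, with the distance of the real line. Its \emph{ends} are its extreme occupied sites, and its \emph{span} is the distance between them. A \emph{pile} is a configuration on one site.
\end{definition}

\begin{claim}[Padding]\label{cl:pad}
Let $q\le1/2$, and let the configuration $X$ have $N\ge q(|X|+1)$ points at each of two distinct ends. Merge new points into $X$ one at a time, alternately on the left and on the right. If they are placed at the two ends of $X$, all these merges have $\hh_q=0$. If they are placed at the two sites just outside the ends of $X$, all have $\hh_q\le1$.
\end{claim}

\begin{proof}
After $t$ complete rounds, each of the next two points joins a cluster of at most $|X|+2t+1$ points. At least $N+t\ge q(|X|+2t+1)$ of them are within the stated distance of it.
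\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}(b)]
The upper bound is the standard argument mentioned in Section~\ref{sec:motivation}. Let $\tau$ be the length of a minimum spanning tree. The closest pairs across the merges of a hierarchy form a spanning tree, so $\OPT_q\ge\tau$. Order $L$ along a Hamiltonian path of length at most $2\tau$, and halve this list recursively. Each level costs at most $2\tau$, so $\OPT_\av\le2\tau\lceil\log_2n\rceil$.

For the lower bound it suffices to use configurations, as coincident points can be moved slightly apart and both optima are continuous. Since $q<1/4$, there is an integer $K\ge5$ with $q(2+4/K)^2\le1$. Let $N_j=K^{j+1}$. We construct configurations $X_j$ with $N_j$ points at each of the ends $0$ and $2^j$, with $I_j\le4N_j/K$ other points, and with $\OPT_q\le2^j$.

For $X_0$ take two piles. Given $X_j$, merge it with its translate by $2^j$. At least a fraction $(2+4/K)^{-2}\ge q$ of the pairs coincide, so this merge has height $0$. Since $2|X_j|+1\le(2+4/K)^2N_j$, Claim~\ref{cl:pad} lets us raise both ends to $N_{j+1}$ points at no cost. The result $X_{j+1}$ has $I_{j+1}=2I_j+2N_j\le4N_{j+1}/K$, as required.

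\begin{claim}[The average pays at every scale]\label{cl:scales}
Every hierarchy on $X_j$ has $\Gamma_\av\ge j2^j/128$.
\end{claim}

\begin{proof}
Let the site $x\in(0,2^j)$ be an odd multiple of $t=2^l$. It holds $2N_l<|X_j|/4$ points, and only $2I_l<2N_l$ other points are at distance less than $t$ from it. Say that $x$ \emph{dominates} a cluster if the cluster has more points at $x$ than at all other sites of $(x-t,x+t)$ together. If $x$ dominates $A\cup B$, it dominates $A$ or $B$. So there is a path of dominated clusters from the root to a leaf at $x$. On this path there are consecutive clusters $A\subset A\cup B$ such that at least a quarter of $A$, but less than a quarter of $A\cup B$, is at $x$.

More than half of $A\cup B$ is then at distance at least $t$ from $x$, and so the same holds for $A$ or for $B$. If it holds for $B$, then $\db(A,B)\ge t/8$. If it holds for $A$, then $\db(A,y)\ge t/4$ for every $y$ by the triangle inequality. In both cases the merge costs at least $t/8$.

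A merge is obtained in this way from at most $8$ sites, since each such site holds at least a quarter of one side. The values of $t$ sum to $j2^{j-1}$ over all sites, and the claim follows.
\end{proof}

As $|X_j|\le3K^{j+1}$, the ratio $\OPT_\av/\OPT_q\ge j/128$ is of order $\log n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:chain}}\label{sec:chain}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Call a configuration \emph{feasible} if it has a hierarchy all of whose merges satisfy $\hh_q\le1$. By induction, the sites occupied by any cluster of such a hierarchy form an interval of integers.

\begin{claim}[Reduction to the line]\label{cl:line}
$D_q(n)$ is the largest span of a feasible configuration with at most $n$ points. This remains true if $T$ is required to minimize $\Gamma_q$ and to be the output of $q$-linkage.
\end{claim}

\begin{proof}
Given $\ds$ and $T$, rescale so that the largest height is $1$. Let $x$ belong to a pair at distance $\max\ds$, and place each point $u$ at the site $\lceil\ds(x,u)\rceil$. Pairs within distance $1$ stay within distance $1$. So the configuration is feasible, and its span is at least $\max\ds$.

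Conversely, let $T$ show that a configuration of positive span is feasible, and let $p(u)$ be the site of $u$. Number the merges so that children precede parents, and let $i(u,v)$ be the number of the merge joining $u$ and $v$. For $u\ne v$ and $\epsilon>0$, set
\[
\ds^*(u,v)=1+\epsilon\, i(u,v),\qquad
\ds(u,v)=\max\{1,|p(u)-p(v)|\}+\epsilon\, i(u,v).
\]
Then $\ds^*$ is an ultrametric associated to $T$, and $\ds\ge\ds^*$ is a metric. Merge $i$ has height $1+\epsilon i$ under both. Once the first $i-1$ merges are done, every other pair of current clusters has all its distances at least $1+\epsilon(i+1)$. So $q$-linkage returns $T$ on input $\ds$. By consistency on ultrametrics~\cite[Theorem 1]{Roch}, every hierarchy $T'$ satisfies
\[
\Gamma_q(T';\ds)\ge\Gamma_q(T';\ds^*)\ge\Gamma_q(T;\ds^*)=\Gamma_q(T;\ds).
\]
As $\epsilon\to0$, the ratio of diameter to largest height tends to the span.
\end{proof}

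In particular $D_q(n)\le n-1$. We next prove the two other upper bounds. Fix a feasible configuration with at most $n$ points, and a hierarchy showing that it is feasible. For a cluster $X$ and a site $y$, let $f_X(y)$ be the fraction of $X$ on the sites $y-1,y,y+1$. For every merge $(A,B)$, feasibility says that
\begin{equation}\label{eq:feasible}
\text{the average of $f_A$ over the points of $B$ is at least $q$,}
\end{equation}
and likewise with $A$ and $B$ exchanged.

Say that a cluster \emph{respects} an interval $I$ of sites if $b\ge\min\{a,c\}$, where $a,b,c$ are the fractions of its points to the left of $I$, in $I$, and to the right of $I$. It then respects every interval containing $I$.

\begin{claim}[No long bottleneck]\label{cl:window}
If $q\ge1/3$, every cluster with at most $2^k$ points respects every interval with more than $188k$ sites.
\end{claim}

\begin{proof}
Singletons respect every interval. Assume the claim for $k$, let $C$ be a cluster with at most $2^{k+1}$ points, and let $J$ have more than $188(k+1)$ sites. By the pigeonhole principle, there are
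\[
l\in\{\min J+4t:0\le t<24\},\qquad r\in\{\max J-4t:0\le t<24\}
\]
such that each of the blocks $[l-2,l+1]$ and $[r-1,r+2]$ holds at most $|C|/24$ points of $C$. Put $I=[l,r]$ and $I'=[l+2,r-2]$. The interval $I'$ has more than $188k$ sites, so all clusters of size at most $|C|/2$ respect $I'$, and hence $I$.

We show that every cluster contained in $C$ respects $I$, which suffices. Let $A\cup B$ be a smallest counterexample, with sides $|A|\ge|B|$. Then $|A|>|C|/4$ and $|B|\le|C|/2$. Let $(a,b,c)$ and $(a',b',c')$ be the fractions of $A$ and $B$ relative to $I$. Both sides respect $I$, and each of the inequalities $b\ge a$ and $b\ge c$ passes to the union if both sides satisfy it. So, after a reflection if necessary,
\[
c\le b<a\qquad\text{and}\qquad a'\le b'<c'.
\]

Consider first $A$. We have $c<1/3$, $b<1/2$ and $b+c<2/3$. Each of the two blocks holds less than $1/6$ of $A$. Hence $f_A(y)\le\max\{b,1/6\}$ for $y\in I$, and $f_A(z)\le\max\{c,1/6\}$ for $z>r$. It follows that
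\begin{align}
f_A(z)&<1/3 &&\text{for } z>r,\label{eq:one}\\
f_A(y)+f_A(z)&\le2/3 &&\text{for } y\in I,\ z>r,\label{eq:two}\\
f_A(x)+f_A(y)+f_A(z)&\le1 &&\text{for } x<l,\ y\in I',\ z>r.\label{eq:three}
\end{align}
The last line holds because the three sites are at mutual distance at least $3$.

Now consider $B$. It has more points to the right of $I$ than in $I$, and so more to the right of $I'$ than in $I'$. Since it respects $I'$, it has at least as many points in $I'$ as to the left of $I$. Match each point of $B$ to the left of $I$ with a distinct point of $B$ in $I'$. Match each point of $B$ in $I$ with a distinct point of $B$ to the right of $I$, leaving at least one of the latter unmatched. This partitions $B$ into singletons, pairs and triples as in~\eqref{eq:one}, \eqref{eq:two} and~\eqref{eq:three}, with at least one singleton. The average of $f_A$ over $B$ is therefore less than $1/3$, contradicting~\eqref{eq:feasible}.
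\end{proof}

\begin{claim}[Upper bound from $1/3$ on]
If $q\ge1/3$, the span is $O(\log^2n)$.
\end{claim}

\begin{proof}
Let $w=188\lceil\log_2n\rceil+1$, and pack as many disjoint intervals of $w$ sites as possible strictly between the ends. By Claim~\ref{cl:window}, the whole configuration respects each of them. Across an interval with $b\ge a$, the number of points to the left at least doubles, so there are at most $\log_2n$ such intervals. The same holds for those with $b\ge c$. The span is thus at most $w(2\log_2n+1)$.
\end{proof}

\begin{claim}[Upper bound from $1/2$ on]
If $q\ge1/2$, the span is $O(\log n)$.
\end{claim}

\begin{proof}
Call $y$ a \emph{head} of $X$ if $f_X(y)\ge1/2$. By~\eqref{eq:feasible}, both sides of every merge have heads. Two heads of one cluster are at most $3$ apart. Otherwise their neighborhoods would be disjoint, would contain all of the cluster, and would be separated by an occupied site.

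For a merge $(A,B)$, let $x$ maximize $f_A$ and let $y$ maximize $f_B$. Suppose $|x-y|\ge6$. Some site between them is at distance at least $3$ from both, and it is occupied by $A\cup B$, say by $A$. With $M=f_A(x)\ge1/2$, we then have $f_A<1-M$ on $\{y-1,y,y+1\}$, and $f_A\le M$ elsewhere. These three sites carry at least half of $B$. So the average of $f_A$ over $B$ is less than $1/2$, a contradiction. Hence $|x-y|\le5$, and all heads of $A$ and $B$ are within $11$ of one another. Also, a head of $A\cup B$ is a head of $A$ or of $B$.

Follow the clusters from a leaf up to a side of the root, and choose a head of each. This gives a walk that starts within $1$ of the leaf and has steps of length at most $11$. Among these clusters, consider those with size in $[2^k,2^{k+1})$. Each of their heads has at least $2^{k-1}$ points of the largest one within distance $1$, and a point is within distance $1$ of three sites. So they have at most $12$ distinct heads. The walk therefore visits $O(\log n)$ sites, and every leaf is within $O(\log n)$ of the heads of the two sides of the root.
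\end{proof}

It remains to construct feasible configurations of large span. By monotonicity in $q$ we may assume $q>0$. Constants may now depend on $q$.

\begin{claim}[Lower bound below $1$]
If $q<1$, then $D_q(n)=\Omega(\log n)$.
\end{claim}

\begin{proof}
Take an integer $K\ge1/(1-q)$. Place a pile of $K^i$ points at site $i$ for $0\le i\le k$, and merge the piles from left to right. The current cluster always has at least a fraction $1-1/K\ge q$ of its points at its right end, so each merge has $\hh_q\le1$.
\end{proof}

For an integer $K$ to be chosen, an \emph{$(\ell,N)$-dumbbell} is a feasible configuration of span $\ell\ge1$ with $N\ge K$ points at each end and at most $N/K$ other points. Two adjacent piles form a $(1,K)$-dumbbell.

\begin{claim}[Lower bound below $1/2$]
If $q<1/2$, then $D_q(n)=\Omega(\log^2n)$.
\end{claim}

\begin{proof}
Choose $K$ with $q\le(1-1/K)/(2+2/K)$. Claim~\ref{cl:pad} then applies to every dumbbell. Padding just outside the ends turns an $(\ell,N)$-dumbbell into an $(\ell+2,3KN)$-dumbbell, and padding at the ends increases $N$ at will. So, with $\ell=2k+1$ and $N_0=K(3K)^k$, there is an $(\ell,N)$-dumbbell for every $N\ge N_0$.

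Let $X$ be feasible, with $|X|\ge N_0$ and at least a fraction $1-1/K$ of its points at its right end. Merge it with an $(\ell,K|X|)$-dumbbell $Y$ whose left end is at that site. Then merge $X\cup Y$ with a pile of $K|X\cup Y|$ points at the right end of $Y$. The fractions of coincident pairs in these two merges are at least $(1-1/K)/(2+1/K)$ and $1/(2+2/K)$, both at least $q$. The result again satisfies the assumptions on $X$. Its span has grown by $\ell$, and its size by a factor of at most $2(K+1)^2$.

Starting from a pile of $N_0$ points and repeating this $k$ times gives span $k(2k+1)$ with $e^{O(k)}$ points.
\end{proof}

\begin{claim}[Lower bound below $1/3$]
If $q<1/3$, then $D_q(n)=\Omega(n^\alpha)$ for some $\alpha=\alpha(q)>0$.
\end{claim}

\begin{proof}
Choose $K\ge5$ with $q\le\frac13(1-4/K)$, and let $\beta=1+1/(3K)$. We show that if there is an $(\ell,N)$-dumbbell, then there is a $(2\ell,7K^3N)$-dumbbell. The claim follows with $\alpha=1/\log_2(7K^3)$.

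Each end holds at least a third of the dumbbell, so we may merge it with a pile of $N$ points at one end. This gives a feasible configuration $Y_+$ with $N$ points at $0$, with $2N$ points at $\ell$, and with at most $3\beta N$ points in all. Let $Y_-$ be its reflection about $0$.

Start with a pile of $KN$ points at $0$, and merge copies of $Y_-$ and $Y_+$ into it alternately. After $t$ complete rounds, each of the next two copies meets a cluster with at least $2tN$ points at each of $\pm\ell$, at least $(K+2t)N$ points at $0$, and at most $\beta(K+6t+3)N$ points in all. The fraction of coincident pairs is at least
\[
\frac{2\cdot2t+(K+2t)}{3\beta^2(K+6t+3)}\ \ge\ \frac{K}{3\beta^2(K+3)}\ \ge\ \frac13\Big(1-\frac4K\Big)\ \ge\ q,
\]
so all these merges have height $0$. After $K^2$ rounds the cluster $X$ has $2K^2N$ points at each end, and
\[
|X|+1\le\beta(6K^2+K+1)N\le6\beta^2K^2N\le7K^2N.
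\]
Since $q\le1/(3\beta^2)$, Claim~\ref{cl:pad} applies. Padding both ends to $7K^3N$ points gives the required dumbbell.
\end{proof}

Together with Claim~\ref{cl:line}, these bounds establish all three regimes of the theorem.
\end{proof}

\end{document}
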